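\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\dr}{\operatorname{dr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Separable Lyapunov Functions and Cycles of RMSProp and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse Lyapunov theorem is proved for optimization algorithms which, like RMSProp and Adam, act on each coordinate separately. Up to an arbitrarily small change of the class of smooth strongly convex objectives, such an algorithm has either a cycle or dimension-independent semiglobal Lyapunov functions made of objective values and one term per coordinate. Two families of cycles are then constructed. The first shows that the condition $\beta_1^4\le\beta_2$ for the stability of Adam is asymptotically sharp. The second shows that, beyond the stability limit, the error floor of RMSProp and Adam can grow almost quadratically with the dimension.
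\end{abstract}

\section{Introduction}

RMSProp \cite{tieleman} and Adam \cite{kingma} apply the same nonlinear filter to every component of the gradient. Dimitrieski, Honecker, Scherer and Ebenbauer \cite{source} proved that RMSProp is globally asymptotically stable on smooth strongly convex functions for step sizes below $2\varepsilon/L$, and input-to-state stable (ISS) with respect to larger step sizes. Their Lyapunov function is the sum of a term that depends on the objective value and of one scalar term per coordinate. They suggest that this construction carries over from other non-adaptive algorithms to their adaptive versions, in particular to Adam. They also point to the error floor as the price of a large step size. We ask how far such constructions reach and how high this price can be.

For linear algorithms there is a systematic theory. Stability can be certified by integral quadratic constraints \cite{lessard} or by quadratic Lyapunov functions \cite{tvl}, and it can be refuted by cycles \cite{gdt,gtd}. The result closest to ours is due to Kharitenko and Scherer \cite{kharitenko}. They show that the Zames--Falb test for the input-output stability of a linear system in feedback with slope-restricted gradients is exact if all dimensions are admitted. These results rely on linearity.

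Adaptive algorithms have mostly been treated one at a time. Lyapunov functions for continuous-time models are given in \cite{dasilva,barakat,wang}, and a priori bounds for Adam in \cite{dereich}. Oscillations on quadratic objectives are studied in \cite{bock,fong,loh}. We are not aware of a stability test for adaptive algorithms that is known to be exact.

Our contributions are the following. First, we show that the two-term structure of \cite{source} is complete. For every coordinatewise algorithm with fading memory, the absence of cycles on a slightly larger function class yields Lyapunov functions with this structure. Second, we show that stability need not pass from a non-adaptive algorithm to its adaptive version. Adam keeps the step size range $(0,2\varepsilon/L)$ if $\beta_1^4\le\beta_2$, but for any exponent larger than $4$ cycles occur at vanishing step sizes as $\beta_1\to1$. Third, we show that the step size robustness established in \cite{source} is not dimension-free. The worst-case error floor is at most of order $d^2$ in the dimension $d$, and every exponent below $2$ is reached at some fixed condition number.

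\textit{Notation:} We write $|\cdot|$ for the Euclidean norm of variables that belong to one coordinate and $\|\cdot\|$ for other Euclidean norms, and we set $a_+\coloneqq\max\{a,0\}$. For $0<\mu<L$, the class $\F_{\mu,L}$ consists of all $\mu$-strongly convex and $L$-smooth functions $f\colon\R^d\to\R$ in all dimensions $d$. The minimizer of $f$ is $x^*$, and $f^*\coloneqq f(x^*)$. In proofs, $K$ is a positive constant that may change from line to line.

\section{Problem Statement}

We minimize $f\in\F_{\mu,L}$ by an algorithm of the form
\begin{equation}\label{alg}
\begin{aligned}
\xi_{i,t+1}&=\Phi(\xi_{i,t},g_{i,t}),\\
x_{i,t+1}&=x_{i,t}-\Psi(\xi_{i,t},g_{i,t}),
\end{aligned}
\end{equation}
for $i=1,\dots,d$, where $g_t\coloneqq\nabla f(x_t)$. The memory $\xi_{i,t}$ lies in a closed subset $\Xi\ni0$ of a Euclidean space, and the initial state is arbitrary. A \emph{cycle} is a periodic trajectory along which $x_t$ is not constant.

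The main example is Adam without bias correction. In each coordinate it reads
\begin{equation}\label{adam}
\begin{aligned}
m_t&=\theta m_{t-1}+(1-\theta)g_t,\\
r_t&=\big((1-\beta)r_{t-1}^2+\beta g_t^2\big)^{1/2},\\
x_{t+1}&=x_t-\eta v_t,\qquad v_t\coloneqq m_t/(\varepsilon+r_t),
\end{aligned}
\end{equation}
with $\xi_t=(m_{t-1},r_{t-1})\in\R\times\R_{\ge0}$ and parameters $\eta,\varepsilon>0$, $\theta\in[0,1)$, $\beta\in(0,1)$. In the usual notation, $\beta_1=\theta$ and $\beta_2=1-\beta$. RMSProp is the case $\theta=0$.

We often consider one coordinate of \eqref{alg} with a free input $g_t\in\R$. A solution $z_t=(x_t,\xi_t,g_t)$ of this scalar system is a \emph{path}, and a periodic path is a \emph{loop}. Paths and loops do not involve an objective function.

\begin{assump}\label{as1}
We have $\Phi(0,0)=0$ and $\Psi(0,0)=0$, and $\Psi$ is Lipschitz on bounded sets. There are $c\ge1$ and $\rho\in(0,1)$ such that any two paths satisfy
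\[
|\xi_t-\xi'_t|\le c\rho^t|\xi_0-\xi_0'|+c\sum_{j=1}^{t}\rho^{j}|g_{t-j}-g'_{t-j}|.
\]
\end{assump}

For an $N$-periodic input $g$, the sequence $(\xi_{kN})_k$ is then Cauchy, so there is a unique periodic response $\xi$. Two such responses satisfy
\begin{equation}\label{fading}
|\xi_t-\xi_t'|\le c\sum_{j\ge1}\rho^j|g_{t-j}-g'_{t-j}|.
\end{equation}
We identify $g$ with a vector in $\R^N$ and define its \emph{drift}
\[
\dr_N(g)\coloneqq\sum_{t=0}^{N-1}\Psi(\xi_t,g_t),
\]
which is continuous by \eqref{fading}. The input generates a loop if and only if its drift vanishes. In that case $x$ is determined up to an additive constant.

\begin{assump}\label{as2}
We have $\dr_1(a)\ne0$ for $a\neq0$. There is $\alpha>0$ such that, for every $N$, $\dr_N(g)=\alpha\sum_{t=0}^{N-1}g_t+o(\|g\|)$ as $g\to0$.
\end{assump}

Algorithm \eqref{adam} satisfies both assumptions. Indeed, $r_t$ is a weighted Euclidean norm of the initial value and the inputs, so Assumption~\ref{as1} follows from the triangle inequality. Further, $\dr_1(a)=\eta a/(\varepsilon+|a|)$. Since $m_t$ and $g_t$ have the same sum over a period, Assumption~\ref{as2} holds with $\alpha=\eta/\varepsilon$. The same argument applies to any stable linear momentum filter with positive static gain. We also note that \eqref{adam} is odd, so every input with $g_{t+N/2}=-g_t$ generates a loop.

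\section{Main Results}

For a trajectory of \eqref{alg}, let $z_{i,t}\coloneqq(x_{i,t}-x_i^*,\xi_{i,t},g_{i,t})$, and let $z_t$ collect all coordinates. The trajectory is \emph{$R$-bounded} if $|z_{i,t}|\le R$ for all $i$ and $t$. We consider Lyapunov function candidates of the separable form
\begin{equation}\label{V}
\begin{aligned}
\Vv_t\coloneqq{}&\sum_{j=0}^{n-1}a_j\big(f(x_{t+j})-f^*\big)\\
&+\sum_{i=1}^d S(z_{i,t},\dots,z_{i,t+n-1}).
\end{aligned}
\end{equation}
For given $f$, this is a function of the state at time $t$.

\begin{thm}\label{thm1}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<\hat\mu<\mu<L<\hat L$. Suppose that \eqref{alg} has no cycle on any function in $\F_{\hat\mu,\hat L}$. Then, for every $R>0$, there are $n$, real numbers $a_0,\dots,a_{n-1}$, a function $S$ and $K_R>1$, all independent of $d$ and $f$, such that
\begin{equation}\label{lyap}
\begin{gathered}
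\|z_t\|^2\le\Vv_t\le K_R\|z_t\|^2,\\
\Vv_{t+1}-\Vv_t\le-\|z_t\|^2
\end{gathered}
\end{equation}
along every $R$-bounded trajectory on every $f\in\F_{\mu,L}$. In particular,
\begin{equation}\label{rate}
\|z_t\|^2\le K_R(1-1/K_R)^t\|z_0\|^2 .
\end{equation}
If all trajectories on $f$ are bounded, then $(x^*,0)$ is globally asymptotically stable.
\end{thm}

Conversely, both global asymptotic stability and the validity of \eqref{lyap} for all $R$ exclude cycles. For algorithms with bounded trajectories, the three properties are therefore equivalent up to an arbitrarily small change of $\mu$ and $L$. By Theorem~\ref{thm3}~i) below, this covers RMSProp, and Adam with $\theta^2<1-\beta$.

The next theorem shows which alternative occurs for Adam.

\begin{thm}\label{thm2}
Consider algorithm \eqref{adam}.

i) If $\theta^4\le1-\beta$ and $\eta<2\varepsilon/L$, then $(x^*,0)$ is globally asymptotically stable for every $f\in\F_{\mu,L}$.

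ii) For every $\ell>4$ there is $K$ such that, if $1-\beta=\theta^\ell$, $1-\theta\le1/K$ and
\begin{equation}\label{window}
\frac{K(1-\theta)\varepsilon}{L}\le\eta\le\frac{(1-\theta)\varepsilon}{K\mu},
\end{equation}
then there is a cycle on some $f\in\F_{\mu,L}$.
\end{thm}

Part i) is a discrete version of the energy argument in \cite{dasilva,barakat}, where the corresponding condition appears for differential equations. The main point is ii). For any fixed $L/\mu\ge K^2$, it gives cycles at step sizes that tend to zero as $\theta\to1$.

Our last theorem concerns step sizes beyond
\[
\eta_*\coloneqq\frac{2\varepsilon(1+\theta)}{L(1-\theta)},
\]
the stability limit of the linearization at curvature $L$. For RMSProp this is the limit $2\varepsilon/L$ of \cite{source}.

\begin{thm}\label{thm3}
Consider algorithm \eqref{adam}.

i) If $\theta^2<1-\beta$, there is $K$, independent of $d$, such that every trajectory on every $f\in\F_{\mu,L}$ satisfies
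\[
\limsup_{t\to\infty}\,(f(x_t)-f^*)\le Kd^2 .
\]

ii) For every $\theta\in[0,1)$, $\delta\in(0,1)$ and $\chi>1$ there is $\kappa_0=\kappa_0(\theta,\delta,\chi)$ with the following property. Let $L/\mu\ge\kappa_0$ and $\eta>\chi\eta_*$, with $\beta$ and $\varepsilon$ arbitrary. Then there is $c_*>0$ such that, in every sufficiently large dimension $d$, some $f\in\F_{\mu,L}$ has a cycle with
\[
f(x_t)-f^*\ge c_*\,d^{2/(1+\delta)}\quad\text{for all }t.
\]
\end{thm}

For comparison, if $f$ is a sum of univariate functions, then i) applied to each coordinate gives an error floor of order $d$.

The proofs use the following interpolation theorem. For $z=(x,\xi,g)$ and $z'=(x',\xi',g')$ in any dimension, let
\begin{align*}
q(z,z')&\coloneqq\langle g,x-x'\rangle-\pi_{\mu,L}(x-x',g-g'),\\
\pi_{\mu,L}(y,w)&\coloneqq\tfrac\mu2\|y\|^2+\tfrac{1}{2(L-\mu)}\|w-\mu y\|^2 .
\end{align*}
By \cite[Theorem 4]{thg}, finitely many triples $(x_t,g_t,f_t)$ are the points, gradients and values of some $f\in\F_{\mu,L}$ if and only if
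\begin{equation}\label{interp}
f_t-f_{t'}\le q(z_t,z_{t'})\quad\text{for all }t,t'.
\end{equation}
The quadratic form $q$ is additive over coordinates. We have
\[
\partial_\mu\pi=\frac{\|Ly-w\|^2}{2(L-\mu)^2},\qquad
\partial_L\pi=-\frac{\|w-\mu y\|^2}{2(L-\mu)^2}.
\]
Let $\hat q$ be the form that belongs to $(\hat\mu,\hat L)$. Integration gives some $c_0>0$ with
\begin{equation}\label{gap}
\hat q(z,z')\ge q(z,z')+c_0\big(\|x-x'\|^2+\|g-g'\|^2\big).
\end{equation}
For $\mu\le L/2$ it also gives
\begin{equation}\label{pibound}
\pi_{\mu,L}(y,w)\le\tfrac{1}{2L}\|w\|^2+2\mu\big(\|y\|^2+L^{-2}\|w\|^2\big).
\end{equation}

An \emph{ensemble} is a finite family of loops with positive weights, which need not sum to one. The symbol $\E$ denotes the average over the time shifts of each loop, followed by the weighted sum over the loops. The first lemma turns loops into cycles. Cyclic symmetry is used in a similar way for linear systems in \cite{gtd,kharitenko}.

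\begin{lemma}\label{lem:stack}
Let $N\ge2$, and let an ensemble of $N$-periodic loops satisfy $\E\,q(z_0,z_k)>0$ for $0<k<N$. Then \eqref{alg} has an $N$-periodic cycle on some $f\in\F_{\mu,L}$, along which $q(z_t,z_{t'})>0$ for $t\not\equiv t'\pmod N$.
\end{lemma}
\begin{proof}
The inequalities are strict, so we may take the weights to be rational, and after scaling to be integers. Use each of the $N$ time shifts of each loop as a coordinate, repeated according to its weight. The value of $q$ for the resulting vectors at times $t$ and $t+k$ is $N\,\E\,q(z_0,z_k)>0$. In particular, $x_t\ne x_{t+k}$. Condition \eqref{interp} holds with $f_t=0$, and the sequence is a trajectory on the interpolating function.
\end{proof}

The next two lemmas close paths into loops. Both are stated under Assumptions \ref{as1} and \ref{as2}.

\begin{lemma}\label{lem:close}
For every $R$ there are $M$ and $K$ with the following property. Let $z_0,\dots,z_T$, $T\ge1$, be a path bounded by $R$, and let $b\coloneqq|z_0|+|z_T|$. Then there is a loop $\tilde z$ of period $T+M$ with
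\begin{align*}
|\tilde z_t-z_t|&\le K\rho^tb&&\text{for }0\le t<T,\\
|\tilde z_t|&\le Kb&&\text{for }T\le t<T+M.
\end{align*}
\end{lemma}
\begin{proof}
For $|a|\le1$, let $g^a$ be the periodic input formed by $g_0,\dots,g_{T-1}$ and $M$ copies of $a$. Let $\xi^a$ be its periodic response, and let $\bar\xi$ be the constant response to the constant input $a$. By \eqref{fading}, $|\bar\xi|\le K|a|$, and all these states are bounded in terms of $R$. With $\Delta\coloneqq|\xi^a_0-\xi_0|$, Assumption~\ref{as1} gives
\begin{align*}
|\xi^a_t-\xi_t|&\le c\rho^t\Delta,&&0\le t\le T,\\
|\xi^a_{T+j}-\bar\xi|&\le c\rho^j(b+c\Delta+K|a|),&&0\le j\le M.
\end{align*}
Require $c^2\rho^M\le1/2$. Since $\xi^a_{T+M}=\xi^a_0$, we get $\Delta\le K(b+|a|)$. Summing the steps and using $|x_0-x_T|\le b$, we obtain
\[
|\dr_{T+M}(g^a)-M\dr_1(a)|\le K_1(b+|a|),
\]
where $K_1$ does not depend on $T$ or $M$.

Choose $a_0\in(0,1]$ with $\dr_1(a)/a\ge\alpha/2$ for $0<|a|\le a_0$. Fix $M$ so large that also $M\alpha/2>K_1(1+2R/a_0)$. If $b>0$, the drift has opposite signs at $a=\pm a_0b/(2R)$, so it vanishes for some $a$ in between. If $b=0$, it vanishes at $a=0$. Take the corresponding loop with $\tilde x_T=x_T$. The bounds for $\tilde\xi$ and $\tilde g$ are shown above. Those for $\tilde x$ follow by summing the steps backward and forward from time $T$.
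\end{proof}

\begin{lemma}\label{lem:short}
Let $Z_N\coloneqq\{g\in\R^N:\dr_N(g)=0\}$. For all $N$, $R$ and $\epsilon>0$ there is $K$ such that
\[
\operatorname{dist}(g,Z_N)\le\epsilon\|g\|+K|\dr_N(g)|\quad\text{for }\|g\|\le R .
\]
\end{lemma}
\begin{proof}
Otherwise there are vectors $g^j$ that violate the bound with $K=j$. Since $0\in Z_N$, we have $g^j\neq0$ and $\dr_N(g^j)=o(\|g^j\|)$. Every limit point thus lies in $Z_N$. Hence $\operatorname{dist}(g^j,Z_N)\to0$, which forces $g^j\to0$. By Assumption~\ref{as2},
\[
\dr_N\big(g^j\pm\epsilon\|g^j\|\mathbf 1/\sqrt N\big)=\big(\pm\alpha\epsilon\sqrt N+o(1)\big)\|g^j\|.
\]
The intermediate value theorem gives $\operatorname{dist}(g^j,Z_N)\le\epsilon\|g^j\|$ for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The proof has three parts. The first reduces the absence of cycles to finitely many time lags. The second is a separation argument in the spirit of the lossless S-procedure \cite{megretski}. The third defines $S$ as an available storage in the sense of \cite{willems}.

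Fix $R$. The loops that Lemma~\ref{lem:close} produces for this $R$ are bounded by some $R'$. Call an ensemble \emph{normalized} if its loops are bounded by $R'$ and $\E|z_0|^2=1$. For $k\ne0$, set
\begin{align*}
Q_k&\coloneqq\E\,q(z_0,z_k),\qquad \hat Q_k\coloneqq\E\,\hat q(z_0,z_k),\\
D_k&\coloneqq\E\big(|x_k-x_0|^2+|g_k-g_0|^2\big),
\end{align*}
and let $Q_0\coloneqq\E(g_0^2-\mu^2x_0^2)$.

\textbf{Part 1:} We claim that, for some $n$, no normalized ensemble satisfies
\begin{equation}\label{feas}
Q_k>-1/n\quad\text{for all }|k|\le n .
\end{equation}
Suppose that there is such an ensemble for every $n$. Since $D_k\le4$, we may pass to a subsequence along which $D_k\to\bar D_k$ for every $k$. Shift invariance of $\E$ shows that $\bar D_{-k}=\bar D_k$ and that $\bar D_k^{1/2}$ is subadditive in $k$. By \eqref{gap},
\begin{equation}\label{limQ}
\liminf_{n\to\infty}\hat Q_k\ge c_0\bar D_k\quad\text{for }k\neq0 .
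\end{equation}

\textbf{Step 1.1:} Assume that $\bar D_k>0$ for all $k\ge1$. Apply Lemma~\ref{lem:close}, now with $R'$, to the segment $z_0,\dots,z_T$ of every time shift of every loop. Give each new loop the weight that this shift has in $\E$. We obtain an ensemble of period $N=T+M$, whose averages of $\hat q$ we denote by $\tilde Q_k$.

For $0<k<N$, the number $N\tilde Q_k$ is the sum of $\E\,\hat q(\tilde z_t,\tilde z_{t'})$ over $0\le t<N$, where $t'=(t+k)\bmod N$. Among the pairs with $t,t'<T$, there are $(N-k-M)_+$ with $t'-t=k$ and $(k-M)_+$ with $t'-t=k-N$. Since $\E|z_t|^2=1$ and $\E b^2\le4$, the Cauchy--Schwarz inequality shows that each such term differs from $\hat Q_{t'-t}$ by at most $K(\rho^t+\rho^{t'})$. At most $2M$ terms remain, and each is bounded by $K$. Hence
\begin{equation}\label{glued}
\begin{aligned}
\liminf_{n\to\infty}N\tilde Q_k\ge{}&c_0(N-k-M)_+\bar D_k\\
&+c_0(k-M)_+\bar D_{N-k}-K_2,
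\end{aligned}
\end{equation}
with $K_2$ independent of $N$ and $k$.

By $\bar D_1^{1/2}\le\bar D_N^{1/2}+\bar D_{N+1}^{1/2}$, there are arbitrarily large $N$ with $\bar D_N\ge\bar D_1/4$. For these, $\bar D_k+\bar D_{N-k}\ge\bar D_1/8$. The right hand side of \eqref{glued} is symmetric under $k\mapsto N-k$, so let $k\le N/2$. It is then at least $c_0(k-M)\bar D_1/8-K_2$, which is positive for $k>k_0$, where $k_0$ is independent of $N$. For $k\le k_0$ it is positive once $N$ is large, because $\bar D_k>0$. Fix such an $N$ and then a large $n$. Lemma~\ref{lem:stack} yields a cycle on $\F_{\hat\mu,\hat L}$, a contradiction.

\textbf{Step 1.2:} Otherwise, let $N\ge1$ be minimal with $\bar D_N=0$. For every time shift of every loop, let $g^\circ$ be the $N$-periodic extension of $g_0,\dots,g_{N-1}$, and let $\xi^\circ$ be its periodic response. Telescoping gives $\E|g^\circ_t-g_t|^2\le t^2D_N$ for all integers $t$. By \eqref{fading}, $\E|\xi^\circ_t-\xi_t|^2\to0$ for each $t$ as $n\to\infty$. Comparing $\dr_N(g^\circ)$ with $x_0-x_N$, we infer $\E\dr_N(g^\circ)^2\to0$.

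Let $\tilde g$ be a point of $Z_N$ closest to $g^\circ$, so that $\|\tilde g\|\le2\|g^\circ\|$. Since $\epsilon$ in Lemma~\ref{lem:short} is arbitrary, $\E\|\tilde g-g^\circ\|^2\to0$. The $N$-periodic loops with input $\tilde g$ and $\tilde x_0=x_0$ therefore satisfy
\[
\E|\tilde z_t-z_t|^2\to0\quad\text{for each }t .
\]
If $N\ge2$, then \eqref{limQ} and the minimality of $N$ show that, for large $n$, these loops satisfy the hypothesis of Lemma~\ref{lem:stack} with $\hat q$. This is again a contradiction. If $N=1$, then $\tilde g=0$ by Assumption~\ref{as2}, and so $\E(g_0^2+|\xi_0|^2)\to0$. Now $Q_0>-1/n$ gives $\E x_0^2\to0$, which contradicts the normalization. The claim follows.

\textbf{Part 2:} Fix $n$ as in the claim. The vectors $(Q_k)_{|k|\le n}$ of normalized ensembles form a convex set that does not meet the open convex set \eqref{feas}. A separating hyperplane has a nonnegative normal $(\lambda_k)$. If we scale it to $\sum_k\lambda_k=2n$, then $\sum_k\lambda_kQ_k\le-2$ for all normalized ensembles. Along a path, define
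\begin{align*}
\sigma_t\coloneqq{}&|z_t|^2+\lambda_0(g_t^2-\mu^2x_t^2)\\
&+\sum_{k=1}^n\big(\lambda_kq(z_t,z_{t+k})+\lambda_{-k}q(z_{t+k},z_t)\big).
\end{align*}
A single nonzero loop bounded by $R'$ is a normalized ensemble for a suitable weight. Thus every loop bounded by $R'$ satisfies, over one period,
\begin{equation}\label{loopineq}
\sum_t(\sigma_t+|z_t|^2)\le0 .
\end{equation}

\textbf{Part 3:} Write $\zeta_t\coloneqq(z_t,\dots,z_{t+n-1})$.

\textbf{Step 3.1:} We show that every path $z_0,\dots,z_{T+n-1}$ bounded by $R$ satisfies
\begin{equation}\label{pathineq}
\sum_{t<T}\sigma_t\le K_3\big(|\zeta_0|^2+|\zeta_T|^2\big).
\end{equation}
Let $T\ge1$ and $b'\coloneqq|\zeta_0|+|\zeta_T|$. Close $z_0,\dots,z_T$ by Lemma~\ref{lem:close}, and set $z_t\coloneqq0$ for $t\ge T+n$. For $T\le t<T+M+n$, both $|z_t|$ and $|\tilde z_t|$ are at most $Kb'$, where we use the periodicity of $\tilde z$. The $\ell_2$-distance of $z$ and $\tilde z$ on $[0,T+M+n)$ is therefore at most $Kb'$.

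The sum of $\sigma_t+|z_t|^2$ over $t<T+M$ is a quadratic form on $\ell_2$ whose norm is bounded independently of $T$. It is nonpositive at $\tilde z$ by \eqref{loopineq}. At $z$, its terms with $t\ge T$ are at most $Kb'^2$ in modulus. Hence
\[
\sum_{t<T}(\sigma_t+|z_t|^2)\le Kb'\Big(b'+\Big(\sum_{t<T}|z_t|^2\Big)^{1/2}\Big),
\]
and Young's inequality gives \eqref{pathineq}.

\textbf{Step 3.2:} Define
\[
S(\zeta_0)\coloneqq\sup\Big\{\sum_{t<T}\sigma_t-K_3|\zeta_T|^2\Big\},
\]
with the supremum over all $T\ge0$ and all paths bounded by $R$ that begin with $\zeta_0$. By \eqref{pathineq} and the choice $T=0$, we have $|S(\zeta)|\le K_3|\zeta|^2$. Concatenation of paths gives $S(\zeta_{t+1})-S(\zeta_t)\le-\sigma_t$.

Each coordinate of an $R$-bounded trajectory on $f\in\F_{\mu,L}$ is a path. From \eqref{interp} and $\|g_t\|\ge\mu\|x_t-x^*\|$ we get
\[
\sum_i\sigma_{i,t}\ge\|z_t\|^2+\sum_{k=1}^n(\lambda_{-k}-\lambda_k)\big(f(x_{t+k})-f(x_t)\big).
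\]
With $a_j\coloneqq\sum_{k=j+1}^n(\lambda_{-k}-\lambda_k)$, the last sum is the increment of the first sum in \eqref{V}. Thus $\Vv_{t+1}-\Vv_t\le-\|z_t\|^2$.

Assumption~\ref{as1} and $L$-smoothness give $\|z_{t+1}\|\le K\|z_t\|$, and hence $|\Vv_t|\le K_R\|z_t\|^2$, with constants independent of $d$ and $f$. Since $\Vv_t$ is bounded along the trajectory, $\sum_t\|z_t\|^2<\infty$. Therefore $\Vv_t\to0$ and $\Vv_t\ge\|z_t\|^2$. This proves \eqref{lyap} and \eqref{rate}.

\textbf{Step 3.3:} Let all trajectories on $f$ be bounded. By \eqref{rate} they converge to $(x^*,0)$. Suppose that this equilibrium is unstable. Then trajectories that start arbitrarily close to it leave a fixed ball, and by continuity their first exit times tend to infinity. Shift the exit times to $0$ and take a diagonal subsequence. The limit is a trajectory that is defined for all integers $t$, stays in the closed ball for $t<0$ and has $z_0\neq0$. It is bounded for $t\ge0$ by hypothesis. Applying \eqref{rate} from initial times that tend to $-\infty$ gives $z_0=0$, a contradiction.
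\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Part 1:} We prove i). In each coordinate,
\[
(1-\theta)g_tv_t=(\varepsilon+r_t)v_t^2-\theta(\varepsilon+r_{t-1})v_{t-1}v_t .
\]
Since $\theta^2r_{t-1}\le\sqrt{1-\beta}\,r_{t-1}\le r_t$, we have
\[
2\theta r_{t-1}v_{t-1}v_t\le r_{t-1}v_{t-1}^2+r_tv_t^2 .
\]
Together with $2v_{t-1}v_t\le v_{t-1}^2+v_t^2$ and $L$-smoothness, this shows that
\[
f(x_t)-f^*+\frac{\eta}{2(1-\theta)}\sum_i(\theta\varepsilon+r_{i,t-1})v_{i,t-1}^2
\]
decreases in each step by at least $\eta(\varepsilon-L\eta/2)\|v_t\|^2$. Hence $x_t-x^*$, $g_t$, $m_t$ and $r_t$ remain bounded, and they remain small if the initial state is close to $(x^*,0)$. Moreover $v_t\to0$, which implies in turn that $m_t$, $g_t$, $r_t$ and $x_t-x^*$ tend to zero.

\textbf{Part 2:} We prove ii) by constructing one loop to which Lemma~\ref{lem:stack} applies.

\textbf{Step 2.1:} Choose a smooth function $Y$ of minimal period $1$ with $Y(u+\frac12)=-Y(u)$ and
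\begin{equation}\label{Y}
\int Y'^2=1,\qquad\int Y^2Y'^2<\Big(1-\frac4\ell\Big)\int Y^2,
\end{equation}
where integrals are over $[0,1]$. To find one, consider $(\epsilon+\sin^22\pi u)^{-1/3}\sin2\pi u$ as $\epsilon\downarrow0$. For this family $\int Y^2$ has a positive limit and $\int Y'^2\to\infty$, while $Y^2Y'^2$ is bounded by the integrable function $4\pi^2|\sin2\pi u|^{-2/3}$. A multiple of a member with small $\epsilon$ satisfies \eqref{Y}.

Let $\gamma\coloneqq1-\theta$, let $N$ be even, and set $P\coloneqq N\gamma$. For an amplitude $a>0$, define
\[
m_t\coloneqq aP\,Y(t/N),\qquad g_t\coloneqq m_{t-1}+\frac{m_t-m_{t-1}}{\gamma}.
\]
This input satisfies $g_{t+N/2}=-g_t$, so it generates a loop, and its momentum is $m_t$. Below, $o(1)$ refers to $P\to0$ and $N\to\infty$, uniformly in $a$ and in all time indices.

We have $g_t=a(Y'(t/N)+o(1))$ and $\beta=\ell\gamma(1+o(1))$. The number $r_t^2$ is an average of $g^2$ over one period with weights $(1+o(1))/N$, so $r_t=a(1+o(1))$. Put $p_t\coloneqq\varepsilon+r_t$ and $p\coloneqq\varepsilon+a$. From $r_t^2-r_{t-1}^2=\beta(g_t^2-r_{t-1}^2)$ we get
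\begin{align}
\frac1{p_{t-1}}-\frac1{p_t}&=\frac{\ell\gamma a}{2p^2}\big(Y'(t/N)^2-1+o(1)\big),\label{dp}\\
v_t-v_{t-1}&=\frac{\gamma a}{p}\big(Y'(t/N)+o(1)\big).\label{dv}
\end{align}

\textbf{Step 2.2:} Give the loop weight one and set $C_k\coloneqq\E\,g_0(x_0-x_k)$. Then $C_1-C_{-1}=\eta\,\E\,g_0(v_0+v_{-1})$. Insert the definition of $g_0$ and note that $m_0^2/p_0-m_{-1}^2/p_{-1}$ has average zero. With \eqref{dp}, this gives
\begin{align*}
&(C_1-C_{-1})/\eta\\
&=\E\Big[m_{-1}(v_0+v_{-1})+\frac{m_0m_{-1}}{\gamma}\Big(\frac1{p_{-1}}-\frac1{p_0}\Big)\Big]\\
&=\frac{2a^2P^2}{p}\Big[\int Y^2\Big(1+\frac{\ell a}{4p}(Y'^2-1)\Big)+o(1)\Big].
\end{align*}
The integral is positive for small $a/\varepsilon$, and by \eqref{Y} it is negative for large $a/\varepsilon$. For small $P$ and large $N$ we can therefore choose $a\in(0,K\varepsilon]$ such that $C_1=C_{-1}$.

\textbf{Step 2.3:} Let $\Lambda(w)\coloneqq\frac12\int(Y(u+w)-Y(u))^2\,du$. By \eqref{dv},
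\begin{align*}
C_{k+1}-2C_k+C_{k-1}&=\eta\,\E\,g_0(v_k-v_{k-1})\\
&=\frac{\eta\gamma a^2}{p}\big(\Lambda''(k/N)+o(1)\big).
\end{align*}
The sequence $pC_k/(\eta\gamma a^2)-N^2\Lambda(k/N)$ thus has second differences $o(1)$. It vanishes at $0$ and has equal values at $\pm1$, so it is $o(1)k^2$. Since $\Lambda''(0)=1$ and $Y$ has minimal period $1$, there is $c_1>0$ with $\Lambda(w)\ge2c_1w^2$ for $|w|\le\frac12$. Hence
\[
C_k\ge c_1\eta\gamma a^2k^2/p\quad\text{for }|k|\le N/2,
\]
provided that $P\le P_0$ and $N\ge1/P_0$, where $P_0$ depends only on $\ell$. For small $\gamma$, choose such an even $N$ with $P\in[P_0/2,P_0]$. Then
\[
|x_k-x_0|\le K\eta a|k|/p,\qquad|g_k-g_0|\le K\gamma a|k|.
\]
By \eqref{pibound},
\[
\E\,q(z_0,z_k)\ge a^2k^2\Big(\frac{c_1\eta\gamma}{p}-\frac{K\gamma^2}{L}-\frac{K\mu\eta^2}{p^2}\Big).
\]
Since $\varepsilon\le p\le K\varepsilon$, this is positive for $0<|k|\le N/2$ if \eqref{window} holds with a large enough constant, which also ensures $\mu\le L/2$. Lemma~\ref{lem:stack} completes the proof.
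\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Part 1 proves i). The other three parts construct the cycle in ii), in which many fast coordinates drive fewer, slower ones to larger amplitudes. We use that the sign of a skewed signal can point against its mean, as in the stochastic counterexamples of \cite{reddi,karimireddy}. Here the algorithm generates these signals itself.

\textbf{Part 1:} In each coordinate, $\beta(1-\beta)^jg_{t-j}^2\le r_t^2$. Since $\theta^2<1-\beta$, it follows that $\|v_t\|\le K\sqrt d$ for all large $t$, and hence $\|g_{t+1}-g_t\|\le K\sqrt d$. Now $m_t$ and $\|r_t\|^2$ are exponential averages of $g$ and $\|g\|^2$. For all large $t$, the triangle inequality therefore gives $\|m_t-g_t\|\le K\sqrt d$ and $\|r_t\|\le\|g_t\|+K\sqrt d$. Using $a^2/b\ge2a-b$, we obtain
\[
\langle g_t,v_t\rangle\ge\frac{\|m_t\|^2}{\varepsilon+\|r_t\|}-Kd\ge\|g_t\|-Kd .
\]
Thus $F_t\coloneqq f(x_t)-f^*$ eventually satisfies
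\[
F_{t+1}\le F_t-\eta\sqrt{2\mu F_t}+Kd .
\]
Above the level $(Kd+1)^2/(2\mu\eta^2)$ it decreases by at least one per step, and it never increases by more than $Kd$. This proves i).

\textbf{Part 2:} Let $L/\mu$ be large in terms of $\theta$ and $\chi$. We show that, for every multiple $N_0$ of $4$, the hypothesis of Lemma~\ref{lem:stack} can be met with period $N_0$.

Choose $r>0$ such that $h\coloneqq\eta/(\varepsilon+r)$ equals $\chi\eta_*/\varepsilon$. Let $\omega_t=0$ for odd $t$, let $\omega_t=1$ for even $t\in[0,N_0/2)$, and let $\omega_{t+N_0/2}=-\omega_t$. The input $g_t\coloneqq r(\omega_t-\omega_{t+1})$ has constant modulus $r$. Hence $r_t=r$, and the input generates the loop
\[
x_t=hr(1-\theta)\sum_{j\ge0}\theta^j\omega_{t-j}.
\]
The correlation $A_k\coloneqq\E\,\omega_0\omega_k$ vanishes for odd $k$ and equals $\frac12-2\operatorname{dist}(k,N_0\mathbb Z)/N_0$ for even $k$. Further,
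\[
\E\,g_0x_k=hr^2(1-\theta)\Big(A_k-(1-\theta)\sum_{j\ge1}\theta^{j-1}A_{k-j}\Big).
\]
Let $k$ be even and $\Lambda_k\coloneqq A_0-A_k$. Only even $j$ contribute. Their total weight is $\theta/(1+\theta)$, and $|A_{k-j}-A_{-j}|\le\Lambda_k$. Therefore
\[
\E\,g_0(x_0-x_k)\ge hr^2\frac{1-\theta}{1+\theta}\Lambda_k=\frac{2\chi r^2}{L}\Lambda_k .
\]
We also have $\E|g_k-g_0|^2=4r^2\Lambda_k$ and, by Jensen's inequality, $\E|x_k-x_0|^2\le2h^2r^2\Lambda_k$. By \eqref{pibound},
\[
\E\,q(z_0,z_k)\ge\frac{r^2\Lambda_k}{L}\Big(2(\chi-1)-\frac\mu L(4L^2h^2+8)\Big).
\]
The number $Lh$ depends only on $\theta$ and $\chi$, so this is positive for even $k\notin N_0\mathbb Z$.

For odd lags, add the loop $g_t=(-1)^tr$, $x_t=\chi g_t/L$. Its value of $q$ is zero at even lags. At odd lags it is at least
\[
\frac{r^2}{L}\Big(2(\chi-1)-\frac{8\mu}{L}(\chi^2+1)\Big)>0 .
\]
With a large weight on this loop, Lemma~\ref{lem:stack} applies. We call the resulting cycle the \emph{base cycle}.

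\textbf{Part 3:} We construct a module of six loops on an integer time scale $\tau$. Let $B\ge2$ be an even integer, to be chosen in terms of $\delta$ only. Set
\[
\nu\coloneqq L/B^2,\qquad G\coloneqq L\eta\tau,\qquad H\coloneqq3B^2\tau,
\]
and assume that $\mu\le\nu/24$.

\textbf{Step 3.1:} Divide time into blocks of length $B\tau$. Assign to the blocks $l=0,\dots,3B-1$ the patterns
\[
U_l=(2,-1,-1),\ (-1,2,-1),\ (-1,-1,2)
\]
in rotation, and set $U_{l+3B}\coloneqq-U_l$. Let $u_t\in\R^3$ move linearly from $U_{l-1}$ to $U_l$ during the first $\tau$ steps of block $l$, and let it equal $U_l$ on the rest of the block. Let $y_t\coloneqq\eta(t-H/2)/3$ for $0\le t\le H$ and $y_{t+H}\coloneqq-y_t$. Define three inputs by
\[
g_t\coloneqq\nu y_t\mathbf 1+Gu_t .
\]
Since $g_{t+H}=-g_t$, they generate loops of period $2H$. We write them as $x_t=y_t\mathbf 1+e_t$ with $e_0=0$.

We have $|\nu y_t|\le G/2$ and $\langle g_t,\mathbf 1\rangle=3\nu y_t$. Each component of $g_t$ is bounded by $3G$ and changes by at most $4L\eta$ per step. It has the sign of the pattern and modulus at least $G/2$, except during a transition in which the pattern changes its sign. There it is monotone, with slope at least $L\eta$ in modulus. In every transition some component keeps its sign, so
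\begin{equation}\label{glow}
\|g_t\|\ge G/2\quad\text{for all }t .
\end{equation}

\textbf{Step 3.2:} We bound $e_t$ in one component. Since the slope of $g$ is at most $4L\eta$, both $|m_t-g_t|$ and $|r_t-|g_t||$ are bounded independently of $\tau$. Hence there are $W$ and $G_0$, independent of $\tau$, such that $|v_t|\le W$ for all $t$ and
\[
|v_t-\sgn g_t|\le1/B\quad\text{if }|g_t|\ge G_0 .
\]
Let $n_0\coloneqq1+2G_0/(L\eta)$, fix an integer $\tau_0\ge n_0(W+1)$, and let $\tau\ge\tau_0$. Then $G/2\ge G_0$, and each block has at most $n_0$ steps with $|g_t|<G_0$. The sum of $|v_t-\sgn U_l|$ over block $l$ is thus at most $\tau+2\tau+n_0(W+1)\le4\tau$.

The ideal steps $-\eta\sgn U_l$ add up to the increment of $y$ over each rotation of three blocks. Within a rotation they deviate from it by at most $2\eta B\tau$. A period has $6B$ blocks, so $|e_t|\le26\eta B\tau$. An interval of $k\le B\tau$ steps meets at most two blocks, which gives $|e_{t+k}-e_t|\le2\eta(k+\tau_0)$. With $\bar k\coloneqq\max\{k,\tau_0\}$, we obtain for all $k\ge1$ that
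\begin{equation}\label{ebound}
|e_{t+k}-e_t|\le52\eta\min\{\bar k,B\tau\}.
\end{equation}

\textbf{Step 3.3:} Let $|t-t'|=k\geq 1$, and let $\Delta$ denote the value at $t$ minus the value at $t'$. With $\phi_t\coloneqq\frac32\nu y_t^2$,
\[
\langle g_t,\Delta x\rangle=\Delta\phi+\tfrac32\nu(\Delta y)^2+\langle g_t,\Delta e\rangle .
\]
By \eqref{pibound} and $\mu\le\nu/24$,
\[
\pi_{\mu,L}(\Delta x,\Delta g)\le\tfrac12\nu(\Delta y)^2+\nu\|\Delta e\|^2+\tfrac2L\|\Delta g\|^2 .
\]
By Step 3.1 and \eqref{ebound}, each of $|\langle g_t,\Delta e\rangle|$, $\nu\|\Delta e\|^2$ and $\|\Delta g\|^2/L$ is at most an absolute constant times $L\eta^2\tau\min\{\bar k,B\tau\}$.

The module consists of these three loops and their shifts by $H/2$. We assign to it the values $\varphi_t\coloneqq\phi_t+\phi_{t+H/2}$. The point $(y_t,y_{t+H/2})$ runs around a square with speed $\sqrt2\eta/3$ and period $2H$. On a square, each chord is at least half as long as the shorter arc. For $k\le H$, the squared displacement of this point is thus at least $\eta^2k^2/18$. The module therefore satisfies, with an absolute constant $C$,
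\begin{equation}\label{module}
\frac{q(z_t,z_{t'})-\Delta\varphi}{L\eta^2}\ge\frac{k^2\,1_{\{k\le3B^2\tau\}}}{18B^2}-C\tau\min\{\bar k,B\tau\}.
\end{equation}

\textbf{Part 4:} We combine modules of different scales. Let $\tau_j\coloneqq2^j\tau_0$ for $0\le j\le J$, and let $\Omega\coloneqq\tau_J^{1+\delta}$. Stack $\lceil\Omega\tau_j^{-1-\delta}\rceil$ copies of the module of scale $\tau_j$ for each $j$, and let $f_t$ be the sum of their values $\varphi_t$. The common period is $6B^2\tau_J$, so it suffices to verify \eqref{interp} for $1\le k\le3B^2\tau_J$.

The negative terms in \eqref{module} have total modulus at most
\begin{equation}\label{deficit}
2C\Omega\sum_j\tau_j^{-\delta}\min\{\bar k,B\tau_j\}\le C_\delta\,\Omega B^\delta\bar k^{1-\delta}.
\end{equation}
Here we split the sum at $\tau_j=\bar k/B$ into two geometric series, and $C_\delta$ depends only on $\delta$.

If $k\ge3B^2\tau_0$, take the smallest $j$ with $k\le3B^2\tau_j$. Then $\bar k=k$ and $\tau_j\le k/B^2$. The positive terms of scale $\tau_j$ add up to at least $\Omega B^{2\delta}k^{1-\delta}/18$. This is at least \eqref{deficit} if we choose $B$ with $B^\delta\ge18C_\delta$. All conditions on $L/\mu$ now depend only on $\theta$, $\delta$ and $\chi$, and they define $\kappa_0$.

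If $k<3B^2\tau_0$, then \eqref{deficit} is at most $K\Omega$, with $K$ independent of $J$. Take the base cycle with $N_0=6B^2\tau_0$ and assign the value zero to it. It contributes a nonnegative amount to $q$ for all pairs of times, and an amount bounded away from zero for these $k$. After adding $\lceil K\Omega\rceil$ copies of it, with $K$ large enough, \eqref{interp} holds for all pairs.

We have obtained a cycle on some $f\in\F_{\mu,L}$ in dimension at most $K\tau_J^{1+\delta}$. Given a large $d$, take the largest $J$ for which this bound is at most $d$, and fill the remaining coordinates with the zero loop. By \eqref{glow} for the scale $\tau_J$,
\[
f(x_t)-f^*\ge\frac{\|g_t\|^2}{2L}\ge\frac{L\eta^2\tau_J^2}{8}\ge c_*d^{2/(1+\delta)}
\]
for all $t$.
\end{proof}

We close this section with three consequences.

\begin{rmk}
Part 1 of the proof of Theorem~\ref{thm2} uses the update of $r_t$ in the descent estimate only through $\theta^2r_{t-1}\le r_t$. This also holds if $r$ is frozen at arbitrary nonnegative values. For $\eta<2\varepsilon/L$, every frozen version of Adam is thus globally asymptotically stable and has a separable Lyapunov function. By Theorem~\ref{thm2}~ii), Adam itself can have a cycle at such a step size. The transfer suggested in \cite{source} therefore needs a condition on the memory $\beta$.
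\end{rmk}

\begin{rmk}
In the setting of Theorem~\ref{thm3}~ii), no function of the state can satisfy $\Vv_{t+1}-\Vv_t\le-(f(x_t)-f^*)+Kd$ for all $d$ and $f$, as summation over the cycle shows. Moreover, if $B\ge104$, each coordinate of the slowest module sweeps an interval of length at least $\eta B^2\tau_J/2$. Any ISS gain in the maximum norm, as used in \cite{source}, must hence grow at least like $d^{1/(1+\delta)}$. Since $\kappa_0$ does not depend on $\beta$, a longer memory does not remove this growth.
\end{rmk}

\begin{rmk}
Theorem~\ref{thm1} also covers linear methods such as the heavy ball method. By scaling, \eqref{rate} then holds with one constant for all bounded trajectories. Suppose that the method converges on $\frac\mu2\|x-x^*\|^2$, and join this function to $f$ by a line segment. The functions on this segment for which all trajectories are bounded form a closed set, since \eqref{rate} passes to limits. They also form an open set, since a fixed number of steps halves the norm of the state and a small perturbation leaves a factor below one. Hence the absence of cycles on $\F_{\hat\mu,\hat L}$ implies linear convergence on all of $\F_{\mu,L}$. In this sense the search for cycles proposed in \cite{gdt} is complete.
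\end{rmk}

\section{Discussion and Outlook}

For coordinatewise algorithms with bounded trajectories, stability in all dimensions is decided by the scalar system of a single coordinate. Up to an arbitrarily small change of the function class, either its loops combine into a cycle, or a separable Lyapunov function exists. Beyond the stability limit, the coupling through $f$ can concentrate the oscillations of many coordinates in a few, and the error per coordinate can grow without bound as $d\to\infty$.

The results have limitations. The Lyapunov functions of Theorem~\ref{thm1} depend on $R$, and the proof gives neither a bound on $n$ nor continuity of $S$. Our cycles are worst-case examples in high dimension with a prescribed initial memory, and we have not shown that they are attracting. The exponent $4$ is shown to be sharp only as $\theta\to1$. Natural next steps are to compute $S$ numerically for a given algorithm and to find the exact exponent of $d$ at a given condition number.

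\end{document}
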